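# Asymptotic Strength of Integer Programming Formulations for Minimum-Energy Multicasting in Random Planar Networks

Claude

*Autonomous unpublished manuscript*

Integer programming models for minimum-energy multicasting are usually compared on random networks. We determine how the bounds of three such models grow with the network. The nodes are uniformly distributed in a square, and reaching distance $r$ requires power $r^\alpha$, where $\alpha\ge2$. For a source and $n$ other nodes, of which any number $k$ are destinations, we find the value of each continuous relaxation up to constant factors, with probability arbitrarily close to one. Lifting the capacity constraints improves the bound by a factor that grows without limit in $n/k$ exactly when $\alpha<3$. For $\alpha=2$ and $k\le n^{1-\delta}$ with $\delta>0$ fixed, we obtain the leading constants of the two unlifted models. For $2\le\alpha<3$ and $n/k$ sufficiently large, we show that the smallest branch and bound tree for the unlifted power-level model has $2^{\Theta(\sqrt{nk})}$ leaves, if each branching concerns the power of one node and no cuts are added. This includes the case of one destination, in which the lifted relaxation is exact.

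Keywords: ad hoc networks; multicasting; integer programming; integrality gap; probabilistic analysis; branch and bound

## 1 INTRODUCTION

In a wireless network, one transmission is heard by every node within its range. The Minimum-Energy Multicast Problem (MEMP) asks for node powers of least total value that allow a source to reach a given set of destinations, possibly through relays [11].

Building on a model of Das et al. [3], Bauer, Haugland and Yuan [1] gave three multi-commodity flow formulations of increasing strength. Model **F0** has a continuous power variable at each node. Model **F1** has a binary variable for each power level, and **F2** is obtained from **F1** by lifting the capacity constraints. They also proved that two cut-based models, **C1** and **C2**, give the same bounds as **F1** and **F2**. In their experiments on random networks of 10 and 20 nodes, the average relative gap was 46–63% for **F0**, 15–33% for **F1**, and at most 2% for **F2**.

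A small example shows what lifting repairs. Put the source at $0$ and one destination at $L$ on a line, with $t$ relays at each of the points $1,\dots,L-1$. The optimal power is $L$. In the relaxation of **F1**, a relay transmitting at fraction $1/t^2$ opens that capacity on each of its $t$ arcs to the next point. One unit of flow therefore advances one step at cost $1/t$, and the bound is at most $1+(L-1)/t$.

This example uses tight clusters separated by empty space. We ask whether lifting matters by more than a constant factor when the nodes are spread uniformly, as in the experiments, and at what rates the observed gaps grow.

Some related results are known. The relaxation of **F2** describes multicasting with network coding [8], and Goel and Khanna [5] bounded the advantage of coding in Euclidean networks by a constant. The bounded gap of **F2** found below is thus not new. For one destination, the optimum is a passage time in the model of Howard and Newman [7]. De Graaf and Manthey [6] analyzed the optimum of a related power assignment problem on random points. These works do not treat the unlifted relaxations.

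For the random Euclidean traveling salesman problem, Frieze and Pegden [4] separated the Held–Karp bound from the optimum by a constant factor. They deduced that branch and bound needs $\exp(n/\operatorname{polylog}n)$ leaves; see also [10]. In information theory, Özgür, Lévêque and Tse [9] showed that cooperation between clusters of nodes improves the capacity exponent of a random network of fixed density when $2\le\alpha<3$, and not when $\alpha>3$. Our threshold has the same geometric origin, and the transfers of Section 3 are a linear programming counterpart of their cluster-to-cluster transmissions.

The contributions of this paper are the following. First, we establish the orders in Table 1, for all $1\le k\le n$. The columns refer to the path-loss exponent $\alpha$.

TABLE 1. Orders, in probability, of the relaxation values and the optimum for uniform nodes in a square of area $n$. Here $\ell=\sqrt{n/k}$.

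| | $\alpha=2$ | $2<\alpha<3$ | $\alpha=3$ | $\alpha>3$ |
|---|---|---|---|---|
| **F0** | $k\ln(1+\ell^2/\ln n)$ | $k\ell^{\alpha-2}$ | $k\ell/\ln(1+\ell)$ | $k\ell$ |
| **F1**, **C1** | $k\ln(1+\ell)$ | $k\ell^{\alpha-2}$ | $k\ell$ | $k\ell$ |
| **F2**, **C2**, optimum | $k\ell$ | $k\ell$ | $k\ell$ | $k\ell$ |

For $\alpha=2$, the value used in [1], the gap of **F1** is bounded precisely when a constant fraction of the nodes are destinations. Model **F0** loses a factor of order $\ln n$ even for broadcast. For fixed $k$, both lose a factor of order $\sqrt n/\ln n$.

Second, for $\alpha=2$ and $k\le n^{1-\delta}$, we find the leading constants of **F0** and **F1**. The bound of **F0** is asymptotic to $(6/\pi^3)\,k\ln(n/k)$.

Third, we consider branch and bound without cuts, branching on the power of one node at a time. For $2\le\alpha<3$ and large $n/k$, the smallest tree for **F1** that certifies any prescribed fraction of the optimum has $2^{\Theta(\sqrt{nk})}$ leaves.

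Section 2 defines the models. Sections 3 and 4 prove the upper and lower bounds of Table 1. Section 5 treats the leading constants, and Section 6 treats branch and bound. Section 7 concludes the paper.

## 2 PRELIMINARIES

Let $Q=[0,\sqrt n]^2$, and let $V=\{i_0,\dots,i_n\}$ consist of independent uniform points of $Q$. The source is $i_0$, the destinations are $D=\{i_1,\dots,i_k\}$, and the *terminals* are $T=D\cup\{i_0\}$. Every ordered pair of distinct nodes is an arc, with power requirement $c_{ij}=|i-j|^\alpha$ for a fixed $\alpha\ge2$. Almost surely, different pairs of nodes have different distances.

We put $\ell=\sqrt{n/k}$, so that $k\ell=n/\ell=\sqrt{nk}$. We write $B(\xi,r)$ for a closed disc and $\ln_+$ for the positive part of the logarithm.

The variable $y_{ij}$ indicates that node $i$ has power $c_{ij}$, and
$$x_{ij}=\sum_{h:\,c_{ih}\ge c_{ij}}y_{ih}$$
indicates that $i$ reaches $j$. For each $d\in D$, let $f^d$ be a unit flow from $i_0$ to $d$. With all variables non-negative, the relaxations of the models in [1] are

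$$
\begin{aligned}
[\mathbf{F0}]\quad&\min\sum_i p_i &&\text{s.t. } c_{ij}f^d_{ij}\le p_i &&\forall i,j,d,\\
[\mathbf{F1}]\quad&\min\sum_{i,j}c_{ij}y_{ij} &&\text{s.t. } f^d_{ij}\le x_{ij} &&\forall i,j,d,\\
[\mathbf{F2}]\quad&\min\sum_{i,j}c_{ij}y_{ij} &&\text{s.t. } \sum_{h:\,c_{ih}\ge c_{ij}}f^d_{ih}\le x_{ij} &&\forall i,j,d.
\end{aligned}
$$

We have eliminated the arc design variables of **F0** and dropped the unit upper bounds on design variables. The values are unaffected: after cycles are cancelled, at most one unit of a commodity leaves any node, and design variables can be truncated at one.

Let $\zeta(\mathcal M)$ be the relaxation value of model $\mathcal M$, and let $\zeta^*$ be the integer optimum. By [1],
$$\zeta(\mathbf{F0})\le\zeta(\mathbf{F1})=\zeta(\mathbf{C1})\le\zeta(\mathbf{F2})=\zeta(\mathbf{C2})\le\zeta^*.\tag{1}$$

We write $X\lesssim g$ if for every $\varepsilon>0$ there are $C$ and $n_0$, depending only on $\alpha$ and $\varepsilon$, such that $\Pr(X\le Cg)\ge1-\varepsilon$ for all $n\ge n_0$ and $1\le k\le n$. The relation $X\gtrsim g$ is defined likewise, and $X\asymp g$ means that both hold. By Markov's inequality, $\mathrm EX=O(g)$ implies $X\lesssim g$ for $X\ge0$.

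## 3 UPPER BOUNDS FROM FLOWS

### 3.1 Transfers Between Groups of Nodes

For non-empty $A,A'\subseteq V$, a *transfer* of mass $\theta$ from $A$ to $A'$ sends $\theta/(|A||A'|)$ along each arc from $A$ to $A'$. It moves mass spread evenly over $A$ to mass spread evenly over $A'$, also when the sets overlap. The mass is one unless otherwise stated.

In **F1**, the transfer is supported by adding $\theta/(|A||A'|)$ to the variable with which each $i\in A$ reaches the farthest node of $A'$. The cost is at most
$$\theta\,\operatorname{diam}(A\cup A')^\alpha/|A'|.\tag{2}$$
The same cost suffices in **F0**, with $p_i=\sum_jc_{ij}y_{ij}$. Costs of different transfers are added, and a transfer that has been paid for may be used once by every commodity.

Let $K(\xi,t)$ be the set of the $t$ nodes nearest to $\xi\in Q$, and let $\operatorname{rad}(\xi,t)$ be their largest distance from $\xi$.

**Lemma 1** *Let $\xi$ be fixed, or determined by the position of one node. Conditionally on that position,*
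$$\Pr\big(\operatorname{rad}(\xi,t)>\lambda\sqrt t\big)\le e^{-\lambda^2t/64}\qquad(\lambda\ge4).$$
*In particular, $\mathrm E\operatorname{rad}(\xi,t)^b=O(t^{b/2})$ for each fixed $b>0$.*

**Proof.** Put $r=\lambda\sqrt t$. The event is empty if $r>\sqrt{2n}$. Otherwise $B(\xi,r)\cap Q$ contains a square of side $r/\sqrt8$. The number of other nodes in it is binomial with mean at least $\lambda^2t/8\ge2t$, and Chernoff's bound applies. □

Divide $Q$ into $\lceil\sqrt k\rceil^2$ equal squares, and join each terminal to the nearest corner. The sides of the squares and the added segments form a connected graph with $O(k)$ edges of length at most $\ell$. For $1\le r\le\ell$, the *$r$-skeleton* is obtained by dividing each edge into $\lceil\ell/r\rceil$ equal parts. It has $O(k\ell/r)$ edges of length at most $r$, and Lemma 1 applies at each of its vertices.

For a power of two $t$, the *funnel* of $d$ from size $t$ is the sequence of transfers
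$$K(d,t)\to K(d,t/2)\to\dots\to K(d,1)=\{d\}.$$
By (2) and Lemma 1, its expected cost is $O(\ln t)$ if $\alpha=2$, and $O(t^{\alpha/2-1})$ if $\alpha>2$.

**Proposition 2** *We have $\mathrm E\zeta^*=O(k\ell)$. Moreover, $\mathrm E\zeta(\mathbf{F1})$ is $O(k\ln(1+\ell))$ if $\alpha=2$, and $O(k\ell^{\alpha-2})$ if $\alpha>2$.*

**Proof.** For each edge $\xi\xi'$ of the 1-skeleton, let the nodes nearest to $\xi$ and $\xi'$ reach each other. This connects the terminals at expected cost $O(1)$ per edge.

For **F1**, let $t$ be the largest power of two not exceeding $\ell^2$. Pay for a transfer from $\{i_0\}$ to $K(i_0,t)$. For each edge $\xi\xi'$ of the $\ell$-skeleton, pay for transfers in both directions between $K(\xi,t)$ and $K(\xi',t)$. These $O(k)$ transfers have expected cost $O(\ell^{\alpha-2})$ each, and they bring every commodity $d$ to $K(d,t)$. Adding the $k$ funnels completes the solution. □

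### 3.2 Logarithmic Savings in F0

In **F0**, the same power $p_i$ opens capacity on arcs of all lengths. At the exponents 2 and 3, we exploit this by dividing the flow among many hop lengths.

**Proposition 3** *If $\alpha=2$, then $\zeta(\mathbf{F0})\lesssim k\ln(1+\ell^2/\ln n)$. If $\alpha=3$, then $\zeta(\mathbf{F0})\lesssim k\ell/\ln(1+\ell)$.*

**Proof.** *The case $\alpha=2$.* For $k\le\sqrt n$, the claim follows from Proposition 2, so assume $k>\sqrt n$. Let $t\ge1$ be the least power of two with $t\ge\ell^2/\ln n$. Then $t\le\sqrt n$ for large $n$.

Let $N$ range over the $J=\Theta(\ln n)$ powers of two in $[\sqrt n,n]$. By Lemma 1, with probability $1-o(1)$ we have $\operatorname{rad}(d,N)\le4\sqrt N$ for all $d$ and $N$.

Transfer commodity $d$ from $\{i_0\}$ to $V$, at cost at most 2. For every $N$, send mass $1/J$ along $V\to K(d,N)\to K(d,t)$. Finish with the funnel from size $t$. The transfers involving the sets $K(d,N)$ load an arc $(i,j)$ by at most
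$$\sum_N\frac1{JnN}+\sum_{N\ge c_{ij}/64}\frac1{JNt}=O\Big(\frac1{Jt\,c_{ij}}\Big),$$
where we used $c_{ij}\le2n$ and $t\le\sqrt n$. Power $O(1/(Jt))$ at every node therefore supports them for all commodities. The total cost outside the funnels is $O(\min\{k,n/\ln n\})$, and the funnels have expected cost $O(k\ln t)$. Both are $O(k\ln(1+\ell^2/\ln n))$.

*The case $\alpha=3$.* Let $r$ range over the $J=\Theta(\ln(1+\ell))$ powers of two in $[1,\ell]$. We route mass $1/J$ of each commodity at each scale $r$. Let $Z_r$ be the vertex set of a square grid on $Q$ with spacing in $[r/2,r]$.

From a given vertex, follow a simple grid path to a uniformly chosen vertex, staying within distance $2r$ of the straight segment. The path visits a vertex at distance $hr\ge4r$ from its start only if the target lies in a wedge of angle $O(1/h)$. This wedge contains $O(|Z_r|/h+\sqrt{|Z_r|})=O(|Z_r|/h)$ vertices.

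Average these paths from the vertex nearest $i_0$, and add the reverse of the corresponding flow from the vertex nearest $d$. Scaled to mass $1/J$, the resulting flow loads each grid arc $(\xi,\xi')$ by
$$O\Big(\frac{r}{J\,(r+\operatorname{dist}(\xi,T))}\Big).\tag{3}$$
Replace each grid arc by a transfer from $K(\xi,r^2)$ to $K(\xi',r^2)$. Join $\{i_0\}$ to the first group by a transfer, and join the last group to $d$ through $K(d,r^2)$ and its funnel. These end connections have total expected cost $O(k\sum_r r/J)=O(k\ell/J)$.

Call a grid transfer *typical* if both groups have radius at most $4r$. A node $i$ sends in $O(1)$ typical transfers per scale. In each of them, the arcs have length at most $9r$, and $1+\operatorname{dist}(i,T)\le5(r+\operatorname{dist}(\xi,T))$. By (3), typical transfers load $(i,j)$ by at most
$$\frac{O(1)}{J(1+\operatorname{dist}(i,T))}\sum_{r\ge|i-j|/9}r^{-3}=\frac{O(1)}{J(1+\operatorname{dist}(i,T))\,c_{ij}}.$$
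For fixed $\xi$, we have $\Pr(\operatorname{dist}(\xi,T)\le s)\le2\pi s^2/\ell^2$, and hence
$$\mathrm E\operatorname{dist}(\xi,T)^{-3/2}=O(\ell^{-3/2}).\tag{4}$$
The power needed for typical transfers thus has expected sum $O((k+n/\ell)/J)=O(k\ell/J)$.

Pay for the remaining transfers separately. For a grid arc, let $W$ be the cost (2) per unit mass if its transfer is not typical, and zero otherwise. Lemma 1 and the Cauchy–Schwarz inequality give $(\mathrm EW^3)^{1/3}=O(re^{-r^2/24})$. By (3), (4) and Hölder's inequality, the expected payment is $O(r^2e^{-r^2/24}/(J\ell))$. Summing over the $O(n/r^2)$ grid arcs and over $r$ gives $O(k\ell/J)$. □

## 4 LOWER BOUNDS FROM POTENTIALS

### 4.1 Dual Conditions

Given $D'\subseteq D$ and potentials $u_d:V\to\mathbb R$ for $d\in D'$, put
$$\Delta=\sum_{d\in D'}\big(u_d(d)-u_d(i_0)\big),\qquad w^d_{ij}=\max\{0,u_d(j)-u_d(i)\},\qquad w_{ij}=\sum_{d\in D'}w^d_{ij}.$$

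**Lemma 4** *Each of the following conditions, if it holds for all $i\in V$ and $r>0$, implies that the indicated relaxation has value at least $\Delta/M$:*
$$\mathbf{F0}:\ \sum_j\frac{w_{ij}}{c_{ij}}\le M,\qquad\mathbf{F1}:\ \sum_{j\in B(i,r)}w_{ij}\le Mr^\alpha,\qquad\mathbf{F2}:\ \sum_{d\in D'}\max_{j\in B(i,r)}w^d_{ij}\le Mr^\alpha.$$

**Proof.** Flow conservation gives $\Delta\le\sum_{d,i,j}f^d_{ij}w^d_{ij}$. For **F0**, substitute $f^d_{ij}\le p_i/c_{ij}$. For **F1**, substitute $f^d_{ij}\le x_{ij}$ and collect the coefficient of each $y_{ih}$.

For **F2**, let $m^d_{ij}$ be the maximum of $w^d_{ih}$ over $h\in B(i,|i-j|)$. It is non-negative and non-decreasing in $|i-j|$. Summation by parts gives $\sum_jf^d_{ij}w^d_{ij}\le\sum_jf^d_{ij}m^d_{ij}\le\sum_jy_{ij}m^d_{ij}$, and we sum over $d$ and $i$. □

### 4.2 Crowded Nodes

The conditions of Lemma 4 must hold even at nodes with unusually many close neighbors. We shall use potentials that do not increase along arcs on which this causes difficulty. To show that little is lost, we use a counting argument of the kind developed for greedy lattice animals [2].

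A *cell* is a closed unit square of the integer lattice, and a *cluster* is a finite set of cells with connected union. For an integer $a\ge1$, a node $v$ is *$a$-regular* if, for every $s$, each cluster of $s$ cells that covers $v$ contains at most $10(s+a)$ nodes.

A depth-first traversal shows that at most $64^s$ clusters of $s$ cells include a given cell. The binomial tail bound therefore gives
$$\Pr(v\text{ is not }a\text{-regular})\le\sum_{s\ge1}64^s(e/10)^{10(s+a)}\le2^{-a}.\tag{5}$$

**Lemma 5** *There is an absolute constant $\eta>0$ with the following property. Let $\mathcal T$ be a tree with straight edges on a set of nodes that includes an $a$-regular node. Let discs of radii $\rho_1,\rho_2,\dots$ be centered at nodes of $\mathcal T$. Let $G$ be the total length of the edges that are longer than $\eta$ and are contained in none of the discs. Then the Euclidean diameter of $\mathcal T$, and the number of nodes lying on $\mathcal T$ or in a disc, are both*
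$$O\Big(a+G+\sum_h(1+\rho_h)^2\Big),$$
*with an absolute implied constant.*

**Proof.** Increase each radius by one, and take the cluster of cells meeting $\mathcal T$ or an enlarged disc. Suppose it has $s$ cells and contains $N$ nodes.

Delete the edges contained in an original disc. The remaining components have total length at most $G+\eta N$. A component of length $L\ge1$ meets $O(L)$ cells. A shorter component is either all of $\mathcal T$, or contains an end of a deleted edge and so lies in an enlarged disc. Hence
$$s\le C\Big(1+G+\eta N+\sum_h(1+\rho_h)^2\Big)$$
for an absolute $C$. Regularity gives $N\le10(s+a)$. With $\eta=1/(20C)$, both $s$ and $N$ satisfy the stated bound. The diameter is at most $\sqrt2s$. □

For a constant $\Lambda\ge1$, call an arc $(i,j)$ *free* if $B(i,|i-j|)$ contains more than $\Lambda|i-j|^2$ nodes other than $i$. Otherwise the arc is *paid*. Considering the longest paid arc of length at most $r$ shows that
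$$\text{at most }\Lambda r^2\text{ paid arcs of length at most }r\text{ leave any node.}\tag{6}$$
In particular, paid arcs have length at least $\Lambda^{-1/2}$. Let $G_d(i)$ be the least total length of the paid arcs on a path from $i$ to $d$.

**Lemma 6** *There are absolute constants $\Lambda,C_1\ge1$ such that $|i-d|\le C_1(G_d(i)+a)$ for every node $i$ and every $a$-regular node $d$.*

**Proof.** Take a simple path attaining $G_d(i)$. For each of its free arcs $(h,j)$ longer than $\eta$, consider the disc $B(h,|h-j|)$. Select disjoint discs greedily by decreasing radius, and let $S$ be the sum of their squared radii. Every considered disc lies in a selected disc with its radius tripled.

Apply Lemma 5 to the path and the tripled discs. All radii exceed $\eta$, and the selected discs contain at least $\Lambda S$ nodes. Thus
$$\max\{|i-d|,\Lambda S\}\le C(a+G_d(i)+S),$$
where $C\ge1$ does not depend on $\Lambda$. For $\Lambda=2C$ we get $S\le a+G_d(i)$, and the claim follows. □

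### 4.3 The Orders of the Bounds

We use a simple packing fact. If points of $Q$ are pairwise at least $s$ apart, then at most one is closer than $s/2$ to a given node $i$, and $O(r^2/s^2)$ of the others lie in $B(i,r)$. When $s$ is bounded below by a positive constant, these others satisfy
$$\sum_d|i-d|^{-2}=O(s^{-2}\ln n).\tag{7}$$

**Proposition 7** *Each of $\zeta(\mathbf{F0})$, $\zeta(\mathbf{F1})$ and $\zeta(\mathbf{F2})$ is $\gtrsim$ its entry in Table 1.*

**Proof.** Fix $\varepsilon>0$. Let $D'$ consist of the $a$-regular destinations that are at least $\sigma$ from every other node and at least $\sigma\ell$ from every other terminal. By (5), a destination is excluded with probability at most $2^{-a}+2\pi\sigma^2$. We can therefore choose constants $a$ and $\sigma$ so that $|D'|\ge k/2$ with probability at least $1-\varepsilon$. Assume this event. Implied constants may now depend on $\varepsilon$.

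Put $R=\sigma\ell/4$, except that $R=\sigma\ell/(4\sqrt{\ln n})$ when treating **F0** with $\alpha=2$.

*Small $R$.* Let $u_d$ be the indicator of $d$, so that $\Delta\ge k/2$. A disc $B(i,r)$ contains no node of $D'\setminus\{i\}$ if $r<\sigma$, and $O(r^2)$ such nodes otherwise. Lemma 4 applies with $M=O(1)$ to **F1**, and also to **F0** if $\alpha>2$. For **F0** with $\alpha=2$, (7) gives $M=O(1+\ell^{-2}\ln n)$. Together with (1), these bounds prove the proposition when $R\le2C_1a$.

Assume from now on that $R>2C_1a$, and define $h_d(i)=C_1(G_d(i)+a)$. Then $h_d(i)\ge h_d(d)=C_1a$, and $h_d(i)\ge|i-d|$ by Lemma 6. Moreover,
$$h_d(i)-h_d(j)\le\begin{cases}C_1|i-j|,&\text{if }(i,j)\text{ is paid},\\0,&\text{if }(i,j)\text{ is free}.\end{cases}\tag{8}$$
The potentials below vanish outside the discs $B(d,R)$. These discs are disjoint and do not contain the source.

*Linear potentials.* Let $u_d=\max\{0,R-h_d\}$, so that $\Delta\ge kR/4$. By (8), $w_{ij}$ is zero on free arcs and $O(\min\{|i-j|,R\})$ on paid arcs. Group the paid arcs by their length, rounded up to a power of two $r\ge\Lambda^{-1/2}$. By (6),
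$$\sum_j\frac{w_{ij}}{c_{ij}}=O\Big(\sum_r r^{2-\alpha}\min\{r,R\}\Big)=\begin{cases}O(R^{3-\alpha}),&2<\alpha<3,\\O(\ln R),&\alpha=3,\\O(1),&\alpha>3.\end{cases}$$
This proves the claim for **F0** when $\alpha>2$, and by (1) for **F1** when $2<\alpha<3$.

In the other two conditions of Lemma 4, only $r\ge\Lambda^{-1/2}$ matters. The sum for **F1** is $O(r^3)$, which is $O(r^\alpha)$ if $\alpha\ge3$. The disc $B(i,r)$ meets $O(1+r^2/R^2)$ of the discs $B(d,R)$, so the sum for **F2** is $O(r+r^2/R)=O(r^\alpha)$ for every $\alpha\ge2$. Both cases give the bound $\Omega(k\ell)$.

*Logarithmic potentials.* It remains to treat **F0** and **F1** with $\alpha=2$. Let $u_d=\ln_+(R/h_d)$. Then $\Delta=\Omega(k\ln(1+R))$, and it suffices to show that $M=O(1)$.

By regularity and the lower bounds on $h_d$, there are $O(s^2)$ nodes with $h_d(j)\le s$, for every $s>0$. Integration gives
$$\sum_j\ln_+(s/h_d(j))=O(s^2).\tag{9}$$

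Fix $i$ and $d$, and put $s=h_d(i)$. We have $w^d_{ij}\le\ln_+(s/h_d(j))$. If $|i-j|\le s/(2C_1)$, then (8) bounds this by $2C_1|i-j|/s$ on paid arcs, and by zero on free arcs. By (6), such arcs contribute $O(1)$ to $\sum_jw^d_{ij}/c_{ij}$. By (9), so do the longer arcs. A single destination thus contributes $O(1)$ to the sum for **F0**, and consequently $O(r^2)$ to the sum for **F1**.

All destinations in $D'$ but at most one satisfy $|i-d|\ge\sigma\ell/2$. For each of these, $\sum_jw^d_{ij}=O(R^2)$ by (9), and $w^d_{ij}>0$ implies $|i-j|\ge|i-d|/2$. By (7), they contribute $O(R^2\ell^{-2}\ln n)=O(1)$ in total for **F0**. For **F1**, only $O(r^2/\ell^2)$ of them contribute, giving $O(r^2)$. □

Propositions 2, 3 and 7, together with (1), give the first main result.

**Theorem 8** *For every fixed $\alpha\ge2$, uniformly in $1\le k\le n$, the relaxation values of* **F0**, **F1**, **F2**, **C1** *and* **C2**, *and the integer optimum, are $\asymp$ their entries in Table 1.*

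## 5 LEADING CONSTANTS FOR QUADRATIC POWER

Identify the plane with $\mathbb C$, let $dz$ denote area, and define
$$A_0=\int\frac{\ln_+(1/|z|)}{|z-1|^2}\,dz,\qquad A_1=\max_{\rho>0}\frac1{\rho^2}\int_{B(1,\rho)}\ln_+(1/|z|)\,dz.$$
The maximum exists because the expression is continuous and tends to zero as $\rho\to0$ or $\rho\to\infty$. In polar coordinates,
$$A_0=2\pi\int_0^1\frac{r\ln(1/r)}{1-r^2}\,dr=2\pi\sum_{j\ge1}\frac1{(2j)^2}=\frac{\pi^3}{12}.$$

**Theorem 9** *Let $\alpha=2$ and $1\le k\le n^{1-\delta}$ for a fixed $\delta>0$. As $n\to\infty$, in probability,*
$$\frac{\zeta(\mathbf{F0})}{k\ln(n/k)}\to\frac6{\pi^3},\qquad\frac{\zeta(\mathbf{F1})}{k\ln(n/k)}\to\frac1{2A_1}.$$

**Proof.** Write $A$ for $A_0$ or $A_1$, according to the model. We must show that the value is asymptotic to $k\ln\ell/A$. Fix a small $\beta>0$, and put $R_-=\ell^\beta$ and $R_+=\ell^{1-\beta}$. Both grow at least as a power of $n$.

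Divide $Q$ into equal square *tiles* of side between $\ln n$ and $2\ln n$. By Chernoff's bound, with probability $1-o(1)$ every tile contains $1+o(1)$ nodes per unit area. We work on this event. Every disc of radius $r\ge\ln n$ then contains $O(r^2)$ nodes.

*Lower bound.* Let $D'$ consist of the destinations at least $\ell^{1-\beta/2}$ from all other terminals. A destination is excluded with probability $o(1)$.

Call $s\in[R_-,R_+]$ *blocked* for $d$ if there are nodes $i,j$ with $|j-d|<s<|i-d|$ and $|i-j|\le s^{-1/2}$. The expected number of such pairs is $O(s^{1/2}\cdot s^{-1})=o(1)$. Let $u_d(i)$ be the integral of $1/s$ over the unblocked $s\in[R_-,R_+]$ with $s>|i-d|$. Then $\Delta\le k\ln(R_+/R_-)$, and the expected shortfall is $o(k\ln\ell)$. Hence $\Delta/(k\ln\ell)\to1-2\beta$ in probability.

Fix $i$. We have $\sum_ju_d(j)=O(R_+^2)$ for every $d$. By (7), the members of $D'$ other than the one nearest to $i$ contribute $O(\ell^{-\beta}\ln n)=o(1)$ to $\sum_jw_{ij}/c_{ij}$.

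Let $d$ be the nearest one, and put $s=|i-d|$. If $s\le R_-$, then all $w^d_{ij}$ vanish. Otherwise,
$$w^d_{ij}\le\ln_+\frac{s}{\max\{|j-d|,R_-\}},\qquad w^d_{ij}=0\ \text{ if }|i-j|\le s^{-1/2}.$$
In particular, $w^d_{ij}\le2|i-j|/s$ when $|i-j|\le s/2$. For a small fixed $\tau>0$, we obtain the following contributions to $\sum_jw^d_{ij}/c_{ij}$:

- Nodes with $|i-j|\le\ln n$ contribute $O(s^{-1/2}\ln^2n)=o(1)$.
- Nodes with $\ln n<|i-j|\le\tau s$ contribute $O(\tau)$.
- Nodes with $|j-d|\le\tau s$ contribute $O(\tau^2\ln(1/\tau))=O(\tau)$.

On a tile containing any other node, $\ln_+(s/|z-d|)$ varies by $o(1)$, and $|z-i|$ varies by a factor $1+o(1)$. Only tiles meeting $B(d,s)$ matter. Comparing sums with integrals, these nodes contribute at most $A_0+o(1)$ to $\sum_jw^d_{ij}/c_{ij}$. They occur in $B(i,r)$ only if $r\ge\tau s$, and then contribute at most $(A_1+o(1))r^2$ to $\sum_{j\in B(i,r)}w^d_{ij}$.

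Since $c_{ij}\le r^2$ in $B(i,r)$, the earlier error estimates apply to the condition for **F1** as well. All estimates are uniform in $i$ and $r$, so Lemma 4 holds with $M=A+O(\tau)+o(1)$. Letting $\tau$ and $\beta$ tend to zero proves the lower bound.

*Upper bound.* We improve the funnels in Proposition 2. The rest of that solution has expected cost $O(k)$. A destination lies within $R_+$ of the boundary of $Q$ with probability $o(1)$. Such destinations keep their funnels, at total expected cost $o(k\ln\ell)$.

Consider any other destination, and move the origin to it. Let $\rho$ attain $A_1$, and define
$$\kappa(\xi,z)=|\xi-z|^{-2}\quad\text{for }\mathbf{F0},\qquad\kappa(\xi,z)=\frac{\mathbf 1[\,|\xi-z|\le\rho|\xi|\,]}{\rho^2|\xi|^2}\quad\text{for }\mathbf{F1}.$$
In either model, spending $\theta$ at node $i$ opens capacity $\theta\kappa(i,j)$ on all arcs $(i,j)$ simultaneously. In **F1**, this is done with the highest power level not exceeding $\rho^2|i|^2$.

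Fix a large integer $m$, and put $\vartheta=2\pi/m$. The circles of radii $R_-e^{\mu\vartheta}$, $\mu\in\mathbb Z$, divide the punctured plane into rings. Use $m$ equally spaced rays to divide each ring into sectors. If a sector $S'$ lies $g(S,S')\in\{1,\dots,m^2\}$ rings inside a sector $S$, put
$$\varphi(S,S')=\operatorname{area}(S')\inf_{\xi\in S,\,z\in S'}\kappa(\xi,z),$$
and let $\varphi=0$ for other pairs.

The rotations and dilations that permute the sectors preserve $\varphi$. It is therefore a flow that is conserved at every sector. Its flux across each of the circles is $mA^{(m)}/\vartheta$, where
$$A^{(m)}=\sum_{S'}\vartheta\,g(S,S')\,\varphi(S,S').$$
After normalizing so that $1\in S$, this is the integral of a step function that tends to $\kappa(1,z)\ln_+(1/|z|)$ almost everywhere as $m\to\infty$. Fatou's lemma gives $\liminf_mA^{(m)}\ge A$.

Keep the $L=\lfloor\ln(R_+/R_-)/\vartheta\rfloor$ rings between $R_-$ and $R_+$. Each of their sectors $S$ contains $N_S=(1+o(1))\operatorname{area}(S)$ nodes. Spending $(1+o(1))/N_S$ at each node of $S$ supports all transfers of mass $\varphi(S,S')$ from $S$ to retained sectors.

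The retained flow has its sources in the outer $m^2$ rings and its sinks in the inner $m^2$ rings. Its value is $mA^{(m)}/\vartheta$, and its cost is at most $(1+o(1))mL$. Scaled to value one, it costs at most $(1+o(1))\ln\ell/A^{(m)}$.

To feed the sources, follow the original funnel down to a size within a factor two of $R_+^2$, and transfer from that group. Transfer from the sinks to a group of the funnel whose size is within a factor two of $R_-^2$, and follow the rest of the funnel. The connecting transfers have expected cost bounded in terms of $m$. The two parts of the funnel have expected cost $O(1+\beta\ln\ell)$.

The value is thus at most $(1+o(1))k\ln\ell/A^{(m)}$ plus a non-negative term of expectation $(O(\beta)+o(1))k\ln\ell$. Apply Markov's inequality, and let $\beta\to0$ and $m\to\infty$. □

## 6 THE SIZE OF BRANCH AND BOUND TREES

We now examine whether branching can compensate for the absence of lifting. Write $y_i=(y_{ij})_j$ for the variables of node $i$.

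In a *search tree*, each branching adds linear constraints on a single vector $y_i$. Every feasible binary $y$ with at most one power level per node must satisfy the constraints of some leaf. This covers branching on $y_{ij}$, on $x_{ij}$, and on arbitrary sets of power levels of a node.

The tree *certifies* a value if the relaxation at each leaf is infeasible or has at least that value. A completed run of branch and bound certifies $\zeta^*$. The relaxations of **F1** and **C1** admit the same vectors $y$ [1], so the following results hold for both.

**Theorem 10** *Let $2\le\alpha<3$, $0<\gamma\le1$ and $\varepsilon>0$. There are constants $C$ and $\ell_0$ such that, if $\ell\ge\ell_0$, the following holds with probability at least $1-\varepsilon$. The least number of leaves in a search tree for* **F1** *that certifies $\gamma\zeta^*$ lies between $2^{\sqrt{nk}/C}$ and $2^{C\sqrt{nk}}$.*

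**Proof.** *Lower bound.* Let $r\le\ell$ be a multiple of four, to be fixed later, and put $t=r^2/8$. Divide $Q$ into equal square *boxes* of side in $[r,2r]$. A box is *rich* if it contains at least $2t$ nodes other than the source. Some box is always rich.

For a vertex $\xi$ of the $r$-skeleton, let $b(\xi)$ be a nearest rich box. If $\lambda r\le\sqrt{2n}$, the boxes meeting $B(\xi,\lambda r)$ have total area $U\ge\lambda^2r^2/8$. If none is rich, they contain fewer than $U/4$ nodes other than the source. The expected number is at least $U/2$, also conditionally on the node that determines $\xi$. Chernoff's bound gives
$$\Pr\big(\operatorname{dist}(\xi,b(\xi))>\lambda r\big)\le e^{-\lambda^2/128},\tag{10}$$
and for larger $\lambda$ the event is empty.

Form a *link* between $b(\xi)$ and $b(\xi')$ for each skeleton edge $\xi\xi'$, and between $\{v\}$ and $b(v)$ for each terminal $v$. The length of a link is the diameter of the union of its ends. Let $W_1$ and $W_2$ be the sums of the link lengths raised to the powers $\alpha$ and $2\alpha$. By (10), Markov's inequality and Theorem 8, with probability at least $1-\varepsilon/2$,
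$$W_1\le C_2k\ell\,r^{\alpha-1},\qquad W_2\le C_2k\ell\,r^{2\alpha-1},\qquad\zeta^*\ge k\ell/C_2,\tag{11}$$
where $C_2$ does not depend on $r$.

Let $\mathcal B$ be the set of boxes $b(\xi)$. For $b\in\mathcal B$, let $P_b$ be the $\alpha$th power of the greatest length of a link at $b$. In each such box, select two disjoint *teams* of $t$ nodes, avoiding the source.

Each $\omega\in\{1,2\}^{\mathcal B}$ defines a binary vector $y^\omega$. The nodes in team $\omega_b$ of box $b$ are *active*, and use their highest power level not exceeding $P_b$. The source reaches all nodes in $b(i_0)$, and all other nodes have power zero. An active node reaches every node at the other end of each link at its box, so $y^\omega$ is feasible.

Suppose a tree with $N$ leaves certifies $\gamma\zeta^*$. Some leaf admits $y^\omega$ for all $\omega$ in a set $\mathcal W$ of size at least $2^{|\mathcal B|}/N$. The number $q$ of coordinates that are constant on $\mathcal W$ is then at most $\log_2N$. Call a box *loose* if its coordinate is not constant and it is not $b(d)$ for any $d\in D$.

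Fix $\omega\in\mathcal W$. At an active node $i$ of a loose box, both $y^\omega_i$ and $0$ satisfy the branching constraints of the leaf. By convexity, so does $y^\omega_i/t^2$. Make this replacement at all such nodes.

The resulting vector gives capacity at least $1/t^2$ to each arc between the active teams of linked boxes. It also gives capacity one from the source to the active team of $b(i_0)$, and from the active team of $b(d)$ to $d$. Each commodity can therefore follow unit transfers along a simple path of boxes, and the vector is feasible in the relaxation at the leaf.

A loose box now costs at most $P_b/t$. There are at most $q+k$ other boxes, each costing at most $tP_b$. Including the source and using the Cauchy–Schwarz inequality, we obtain
$$\gamma\zeta^*\le\frac{2W_1}{t}+t\sqrt{2(q+k+1)W_2}.$$
By (11), the first term is at most $16C_2k\ell\,r^{\alpha-3}$. Since $\alpha<3$, we can fix $r$ so that it is at most $\gamma k\ell/(2C_2)$. Then (11) gives $q+k+1=\Omega(k\ell)$. For $\ell_0$ large enough, $\log_2N\ge q=\Omega(k\ell)$.

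*Upper bound.* We construct a binary tree that certifies $\zeta^*$. Maintain a set of *reached* nodes, each either open or closed. Initially only the source is reached, and it is open.

Choose an open node $i$, and let $j$ be the nearest unreached node. In one branch, impose $x_{ij}\ge1$ and make $j$ reached and open. In the other, impose $x_{ij}\le0$ and close $i$. The *committed power* of $i$ is the largest $c_{ij}$ for which $x_{ij}\ge1$ has been imposed, or zero if there is none.

Stop when the committed powers sum to at least $\zeta^*$, or when no node is open. In the first case, the relaxation is infeasible or has value at least $\zeta^*$. This case occurs at the latest when all destinations are reached. Otherwise, at termination, some destination is unreached and every arc leaving the reached set has capacity zero, so the relaxation is infeasible.

At an inner vertex of the search tree, the committed powers sum to less than $\zeta^*$. Apply Lemma 5 to the tree of arcs by which nodes were reached, using the committed transmission discs of radius greater than $\eta$. Here $G=0$, and $(1+\rho)^2=O(\rho^\alpha)$ for $\rho>\eta$. If the source is $a$-regular, only $O(a+\zeta^*)$ nodes are reached.

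Each branching reaches or closes a node, so the depth is $O(a+\zeta^*)$. By (5) and Proposition 2, this is $O(k\ell)$ with probability at least $1-\varepsilon/2$. □

The upper bound uses the relaxation only to add up committed powers and to detect disconnection. In the range of Theorem 10, the full relaxation of **F1** therefore improves on plain enumeration by at most a constant factor in the exponent.

**Corollary 11** *Let $k=1$ and $2\le\alpha<3$, and let $N$ be the least number of leaves in a search tree certifying $\zeta^*$. Then $\log_2N\asymp\sqrt n$ for* **F1** *and* **C1**, *whereas $N=1$ for* **F2** *and* **C2**.

**Proof.** The first claim follows from Theorem 10. For the second, let $u_d(i)$ be the shortest-path distance from $i_0$ to $i$ with arc lengths $c_{ij}$. Then $\Delta=\zeta^*$ and $w^d_{ij}\le c_{ij}$, so Lemma 4 applies to **F2** with $M=1$. □

## 7 CONCLUSIONS

We have determined the asymptotic effect of the two strengthening steps from **F0** to **F2** on uniformly random planar networks with $\alpha\ge2$. Discrete power levels gain at most a logarithmic factor, and an unbounded factor only when $\alpha$ is 2 or 3. Lifting gains a factor polynomial in $n/k$ when $\alpha<3$, and a bounded factor otherwise. For $\alpha<3$ and large $n/k$, making up this loss by branching on node powers takes $2^{\Theta(\sqrt{nk})}$ leaves.

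The last result concerns branch and bound without cuts or preprocessing. It does not cover a solver that reduces the coefficients of **C1** to one, since that operation produces **C2**.

Several questions remain. Our results do not determine whether $\zeta^*/\zeta(\mathbf{F2})$ has a limit for random broadcast instances, or how close to one such a limit would be. They also leave open the size of search trees that prove exact optimality for **F1** when $\alpha\ge3$, or when a large fraction of the nodes are destinations.
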